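\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dv}{div}

\title{\LARGE \bf Sharp Conditions for Global Existence in Protein Networks with Concentration-Dependent Diffusivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A protein network made of binding, dissociation and conversion reactions has a global classical solution for every topology when the diffusivities are constant. We determine how far this extends to diffusivities that depend on position, time and all concentrations, and that are bounded only from below. Let $\eta$ be the space dimension and $h$ the length of the longest chain of bindings. We prove that all such systems have global classical solutions if and only if $(\eta-4)\big(2\eta/(\eta+2)\big)^{h/2}<\eta$. In particular, every topology is admissible exactly when $\eta\le4$, and every network with $h=1$ exactly when $\eta\le15$. In any dimension, global existence holds for every topology if the ratios of the diffusivities grow more slowly than every power of the concentrations. For $\eta\ge5$, no positive power can be allowed. The negative statements follow from a construction of solutions that blow up in finite time.
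\end{abstract}

\section{Introduction}

The concentrations in a protein network are commonly described by a reaction-diffusion system with mass-action kinetics. Before such a model is fitted to data, one needs to know that its solution exists for every admissible choice of the unknowns. Yang and Tomlin \cite[Theorem 1]{YT} proved this for networks of binary bindings, binary dissociations and conversions, with arbitrary topology and constant diffusivities. In a concentrated mixture, however, the mobility of one species depends on the amounts of the others, and this dependence is rarely known. It is therefore natural to ask for an existence theorem that assumes as little as possible about it.

Three groups of methods apply to these networks. $(i)$ \emph{Constant-coefficient} methods work in every dimension. They include the duality argument \cite{Morgan,Pierre} on which \cite{YT} rests, and they now cover all quadratic systems with mass control \cite{FMT}. $(ii)$ \emph{Polynomial energy} methods, developed in \cite{Kouachi} and by Fitzgibbon, Morgan, Tang and Yin \cite{FMTY}, allow measurable diffusivities in every dimension, provided that these are bounded above and below. $(iii)$ \emph{Bootstrap} methods need only a lower bound on the diffusivities, but they restrict the dimension. The closest work to ours is of this type. Bothe and Rolland \cite{BR} treat diffusivities $d_i(x,t,u)$ in dimension $\eta\le5$ for one reversible binding, and in dimension $\eta\le3$ for networks of such reactions. If each $d_i$ depends only on $u_i$, they reach $\eta\le9$ and $\eta\le5$, respectively.

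Here we find the exact range of dimensions for general diffusivities. The result has two parts. First, Theorem \ref{thm:global} gives global existence under an explicit condition on the dimension and the depth of the network. It raises the bounds $5$ and $3$ of \cite{BR} to $15$ and $4$. It also allows unbounded ratios of diffusivities in every dimension, and so contains the theorem of \cite{YT}. Second, Theorem \ref{thm:blow} produces blow-up whenever the condition fails, including the cases of equality. Blow-up under mass control goes back to Pierre and Schmitt \cite{PS}. Our examples differ in that their kinetics are of the binding and dissociation type, which excludes blow-up for all diffusivities that are bounded above and below.

\section{Protein Networks with Concentration-Dependent Diffusion}

Let $\Omega\subset\mathbb R^\eta$ be a smooth bounded domain with outer normal $\nu$. For $i=1,\dots,N$, we study
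\begin{subequations}\label{main}
\begin{align}
&\partial_t u_i-\dv\big(d_i(x,t,u)\nabla u_i\big)=r_i(u,k) &&\text{in }\Omega\times(0,T),\\
&\partial_\nu u_i=0 &&\text{on }\partial\Omega\times(0,T),\\
&u_i(\cdot,0)=u_i^0\ge0 &&\text{in }\Omega .
\end{align}
\end{subequations}
Our standing assumption on the diffusivities is
\begin{equation}\label{lower}
d_i\in C^\infty(\overline\Omega\times[0,\infty)\times\mathbb R^N),\qquad d_i\ge d_0>0 .
\end{equation}
The network consists of finitely many reactions of the kinds permitted in \cite{YT}. Each reaction $e$ has a rate constant $k_e>0$ and is one of the following:
\begin{enumerate}[(R1)]
\item a binding $i+j\to l$, with flux $k_eu_iu_j$, where $i=j$ is allowed;
\item a dissociation $l\to i+j$, with flux $k_eu_l$;
\item a conversion $i\to j$, with flux $k_eu_i$.
\end{enumerate}
Thus $r_i=g_i-\ell_i$, where the gain $g_i$ and the loss $\ell_i$ are the sums, with multiplicity, of the fluxes that produce and that consume species $i$. We write $|u|=\sum_i|u_i|$.

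In \cite{YT}, a complex of $\alpha$ proteins belongs to the category $\mathbf{Cat}_\alpha$, and a binding adds the categories of its reactants. We assume only the following consequence of this structure. Call a sequence of bindings a \emph{chain} if each one consumes the product of the preceding one. Then the lengths of chains are bounded. We define:
\begin{itemize}
\item the \emph{level} of a species, as the greatest length of a chain that ends by producing it (zero if no binding produces it);
\item the \emph{depth} $h$ of the network, as the greatest level.
\end{itemize}
The product of a binding has a higher level than both reactants. We number the species in order of nondecreasing level.

\subsection{Global existence of classical solutions}

\begin{definition}
A \emph{global classical solution} of \eqref{main} is a function $u\in C([0,\infty);L^1(\Omega)^N)$ that is smooth on $\overline\Omega\times(0,\infty)$, is bounded on $\Omega\times(0,T)$ for every $T$, and satisfies \eqref{main}.
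\end{definition}

We use Amann's theory for systems with a triangular, here diagonal, diffusion matrix \cite[Sections 14--15]{Amann}. For $u^0\in W^{1,p}(\Omega)^N$ with $p>\eta$, there is a unique maximal solution in $C([0,T_{\max});W^{1,p}(\Omega)^N)$. It is smooth for $t>0$, and it is unbounded if $T_{\max}<\infty$. It is nonnegative because $r$ is quasi-positive.

Fix $T>0$, let $T'\le T$, and put $Q=\Omega\times(0,T')$. For $0<s\le(\eta+2)/2$ we abbreviate
\[
\|v\|_{[s]}:=\|v\|_{L^{(\eta+2)/(2s)}(Q)} .
\]
A smaller $s$ gives a stronger norm. We first collect three scalar estimates that need no upper bound on the diffusivity.

\begin{lemma}\label{lem:scalar}
Let $v\ge0$ be continuous on $\overline Q$ and smooth for $t>0$. Suppose that
\[
\partial_tv-\dv(D\nabla v)=g-\ell,\qquad\partial_\nu v=0,
\]
with $D\ge d_0$ and $g,\ell\ge0$. Put $R=\|v(0)\|_\infty$. The following hold with constants that depend only on $\Omega,d_0,T$ and $s$.
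\begin{enumerate}[(I)]
\item $\|v\|_{L^{1+1/\eta}(Q)}\le C(R+\|g\|_{L^1(Q)})$.
\item If $0<s<\eta/2$ and $P=\eta/(2s)$, then $\|v\|_{[s]}^P+\iint_Qv^{P-1}\ell\le C(R+\|g\|_{[s+1]})^P$.
\item If $0<s<1$, then $\|v\|_{L^\infty(Q)}\le C(R+\|g\|_{[s]})$.
\end{enumerate}
\end{lemma}

These are standard energy estimates, and Appendix \ref{app:scalar} gives their proof. We use them in a bootstrap, as in \cite{BR}. The larger range of dimensions comes from the loss term in (II), which controls the binding fluxes directly. Set
\[
\kappa=\frac{2\eta}{\eta+2}.
\]

\begin{theorem}\label{thm:global}
Consider a network of depth $h$ with diffusivities satisfying \eqref{lower}. There is $\gamma_0=\gamma_0(\eta,N)>0$ with the following property. Suppose that either
\begin{equation}\label{cond}
(\eta-4)\,\kappa^{h/2}<\eta ,
\end{equation}
or, for some constant $K$ and all $i,j,x,t$ and $u\ge0$,
\begin{equation}\label{ratio}
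d_i(x,t,u)\le K(1+|u|)^{\gamma_0}\,d_j(x,t,u).
\end{equation}
Then \eqref{main} has a nonnegative global classical solution for every nonnegative $u^0\in L^\infty(\Omega)^N$. If $u^0\in W^{1,p}(\Omega)^N$ with $p>\eta$, the unique maximal solution is global. Under \eqref{cond}, the bound for $u$ on $\Omega\times(0,T)$ depends on the diffusivities only through $d_0$.
\end{theorem}

\begin{proof}
Let $u^0\in W^{1,p}(\Omega)^N$ and $T'<T_{\max}$. The constants below are independent of $T'\le T$ and depend on $u^0$ only through $\|u^0\|_\infty$. A binding lowers the number of molecules by one, and all other fluxes are linear. Summing the equations and applying Gronwall's inequality therefore gives
\begin{equation}\label{L1}
\sup_{t\le T'}\|u_i(t)\|_{L^1(\Omega)}+\|g_i\|_{L^1(Q)}\le C .
\end{equation}

\emph{The bound under \eqref{cond}.} Let $(\mathrm H_S)$ be the statement that $\|u_i\|_{[S]}\le C$ for all $i$. By \eqref{L1} and (I), it holds for some $S<\eta/2+1$.

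Suppose that both reactants of a binding satisfy $\|g_i\|_{[s+1]},\|g_j\|_{[s+1]}\le C$, where $0<s<\eta/2$. Its flux is part of both $\ell_i$ and $\ell_j$. With $P=\eta/(2s)$, estimate (II) yields
\[
\iint_Q(u_iu_j)^{(P+1)/2}\le\iint_Q\big(u_i^{P-1}+u_j^{P-1}\big)u_iu_j\le C .
\]
In our notation, this reads
\begin{equation}\label{flux}
\|u_iu_j\|_{[f(s)+1]}\le C,\qquad f(s):=\frac{2s(\eta+2)}{\eta+2s}-1=s+\frac{(s-1)(\eta-2s)}{\eta+2s}.
\end{equation}

Assume $(\mathrm H_S)$ and choose $s_0\in(0,\eta/2)$ with $s_0\ge S-1$. Define $s_{m+1}=\max\{s_m,f(s_m)\}$. These numbers stay below $\eta/2$. All linear fluxes are bounded in $\|\cdot\|_{[s_0+1]}$. By \eqref{flux} and induction on $m$, every species of level at most $m$ satisfies $\|g_i\|_{[s_m+1]}\le C$. Hence (II) gives $(\mathrm H_{s_h})$.

If $s_0\le1$, then $s_h=s_0$. If $1<s_0<\eta/2$, then $s_{m+1}=f(s_m)$ for all $m$, and we use the identity
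\[
\frac{f(s)-1}{\eta/2-f(s)}=\kappa\,\frac{s-1}{\eta/2-s}.
\]
With $y=(s_0-1)/(\eta/2-1)\in(0,1)$, it gives
\[
s_h-s_0=\frac{\eta-2}2\left(\frac{\kappa^hy}{1+(\kappa^h-1)y}-y\right)\le\frac{\eta-2}{2}\cdot\frac{\kappa^{h/2}-1}{\kappa^{h/2}+1},
\]
the maximum being attained at $y=1/(\kappa^{h/2}+1)$. The right-hand side is less than $1$ exactly when \eqref{cond} holds.

As long as $S>1$, the choice $s_0=S-1$ thus lowers $S$ by at least a fixed amount. After finitely many steps we have $S\le1$, and the choice $s_0=1/4$ gives $(\mathrm H_{1/4})$. Then $\|g_i\|_{[1/2]}\le C$, and (III) bounds $u$.

\emph{The bound under \eqref{ratio}.} Let $\Lambda\ge1$ be the supremum of all ratios $d_i/d_j$ along the solution on $Q$. We use the polynomial energy of \cite{FMTY} and track its dependence on $\Lambda$. Put
\[
q=\eta+3,\qquad\theta_i=(2N\Lambda)^{(2q)^{N-i}},\qquad\Theta_\beta=\prod_i\theta_i^{\beta_i^2},\qquad V(u)=\sum_{|\beta|=q}\binom q\beta\Theta_\beta u^\beta .
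\]
The exponents $p_1,p_2,p_3$ below depend only on $\eta$ and $N$. We have $1\le\Theta_\beta\le C\Lambda^{p_1}$, and
\[
\partial_iV=q\sum_{|\beta|=q-1}\binom{q-1}\beta\Theta_{\beta+e_i}u^\beta,\qquad
\partial_{ij}V=q(q-1)\sum_{|\beta|=q-2}\binom{q-2}\beta\Theta_{\beta+e_i+e_j}u^\beta .
\]
If $i<l$ and $|\beta|=q-1$, then $\Theta_{\beta+e_l}/\Theta_\beta\le\theta_l^{2q}\le\theta_i\le\Theta_{\beta+e_i}/\Theta_\beta$. So $\partial_lV\le\partial_iV$, and bindings do not increase $V$.

For $|\beta|=q-2$, put $\zeta_i=(d_i\Theta_{\beta+2e_i})^{1/2}\nabla u_i$. Then
\[
\sum_{i,j}d_i\Theta_{\beta+e_i+e_j}\nabla u_i\cdot\nabla u_j
=\sum_i|\zeta_i|^2+\sum_{i\ne j}\frac{\sqrt{d_i/d_j}}{\theta_i\theta_j}\,\zeta_i\cdot\zeta_j\ge\frac{d_0}2\sum_i|\nabla u_i|^2 .
\]
It follows that
\[
\frac{d}{dt}\int_\Omega V(u)+c\sum_i\int_\Omega|\nabla u_i^{q/2}|^2\le C\Lambda^{p_1}\sum_i\int_\Omega u_i^q .
\]
For $0<\epsilon\le1$, the Gagliardo--Nirenberg inequality gives
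\[
\|u_i\|_q^q\le\epsilon\|\nabla u_i^{q/2}\|_2^2+C\epsilon^{-\eta(q-1)/2}\|u_i\|_1^q .
\]
Take $\epsilon$ to be a small multiple of $\Lambda^{-p_1}$ and use \eqref{L1}. Since $V\ge|u|^q$, we obtain $\sup_t\|u(t)\|_q\le C\Lambda^{p_2}$. The gains are at most quadratic and $q/2>(\eta+2)/2$, so (III) gives
\[
\|u\|_{L^\infty(Q)}\le C\Lambda^{p_3}\le CK^{p_3}\big(1+\|u\|_{L^\infty(Q)}\big)^{\gamma_0p_3}.
\]
With $\gamma_0=1/(2p_3)$, this bounds $u$.

In both cases $T_{\max}=\infty$. For $u^0\in L^\infty(\Omega)^N$, approximate $u^0$ in $L^2$ by uniformly bounded, smooth, nonnegative data. The solutions, and hence their diffusivities, are uniformly bounded on $\Omega\times(0,T)$. The De Giorgi--Nash and Schauder estimates \cite{LSU}, applied to each equation, give a subsequence that converges smoothly for $t>0$. The uniform bounds in $L^2(0,T;H^1)\cap H^1(0,T;(H^1)')$ show that the limit lies in $C([0,T];L^2)$ and takes the initial value $u^0$.
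\end{proof}

Condition \eqref{cond} holds for every network when $\eta\le4$. Condition \eqref{ratio} holds for every network and every $\eta$ when the ratios $d_i/d_j$ grow more slowly than every power of $|u|$.

\section{Blow-up construction}

We now show that neither of these two statements can be improved.

\begin{theorem}\label{thm:blow}
Suppose that $\eta$ and $h$ violate \eqref{cond}, so that $\eta\ge5$ and $h\ge1$. Let $\Omega$ be the unit ball, and put
\[
b=\frac\eta{\eta-4},\qquad\gamma=(\eta+2)\,b^2\,(b^{2/h}-1).
\]
There exist a network of depth $h$ whose reactions preserve the sum of the categories, diffusivities $d_i=d_i(u)\in C^\infty(\mathbb R^N)$ with
\[
1\le d_i(u)\le C(1+|u|)^\gamma,
\]
and smooth positive initial values, such that $T_{\max}<\infty$ and $\|u(t)\|_\infty\to\infty$ as $t\to T_{\max}$.
\end{theorem}

For fixed $\eta\ge5$, condition \eqref{cond} fails for all large $h$, and $\gamma\to0$ as $h\to\infty$. Thus every positive power of $|u|$ permits blow-up for some topology.

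The mechanism is as follows. Two binding partners are stored in separate balls. Each diffuses rapidly in its own convex region, and the two regions meet only in a much smaller ball. A fixed fraction of the stored amount binds there, so the product is far more concentrated than the reactants. After $h$ such stages, a dissociation returns a small part of the material to level zero. We first prescribe the diffusivities as functions of $(x,t)$, and at the end we express them as functions of $u$.

Throughout this section, $c$ and $C$ depend only on $\eta$ and $h$.

\subsection{The network and the diffusivities}

The species are $X_n^{a,\sigma}$, the species $Y_n^{a,\sigma}$ for $h\mid n$, and one species $Z$. Here $a,\sigma\in\{+,-\}$, and the index $n$ of a species is read modulo $3h$. We use the same symbols for the concentrations and set $Y_n^{a,\sigma}=0$ if $h\nmid n$. For all choices of signs, we include the following reactions with rate constant $1$:
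\begin{equation}\label{network}
\begin{aligned}
X_n^{a,+}+X_n^{a,-}&\to X_{n+1}^{a',a}&&\text{if }h\nmid n+1,\\
X_n^{a,+}+X_n^{a,-}&\to Y_{n+1}^{a',a}&&\text{if }h\mid n+1,\\
Y_n^{a,\sigma}&\to X_n^{a,\sigma}+Z&&\text{if }h\mid n .
\end{aligned}
\end{equation}
If $n\equiv j \pmod h$ with $0\le j<h$, we give $X_n^{a,\sigma}$ the category $2^j$. Each $Y$ has category $2^h$, and $Z$ has category $2^h-1$. The reactions preserve the sum of the categories, and the depth is $h$. With $F_n^a=X_n^{a,+}X_n^{a,-}$, the total reaction term of $X_n^{a,\sigma}+Y_n^{a,\sigma}$ is
\begin{equation}\label{sumreac}
F_{n-1}^\sigma-2F_n^a .
\end{equation}

Next we choose the scales. Put $\kappa_0=b^{2/h}$. Since \eqref{cond} fails, $1<\kappa_0\le\kappa<2$. Let $C_0=C_0(\eta)\ge1$ be the constant fixed in the proof of Lemma \ref{lem:sep}, and let $L_0$ be large. Starting from $\mu_0=1$, define for $n\ge0$
\begin{equation}\label{scales}
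\begin{gathered}
\rho_n=e^{-L_n},\qquad z_n=\log(\mu_n\rho_n^{2-\eta}),\qquad L_{n+1}=L_n+\frac{\kappa_0-1}{\eta-2}\,z_n-\log L_n,\\
\tau_n=\frac{\rho_{n+1}^2}{C_0L_{n+1}},\qquad
\Lambda_n=\frac{L_{n+1}\,\rho_n^{\eta+2}}{\rho_{n+1}^\eta\tau_n},\qquad
\mu_{n+1}=\begin{cases}\mu_n/L_{n+1},&h\nmid n+1,\\ \mu_n\tau_n/L_{n+1},&h\mid n+1.\end{cases}
\end{gathered}
\end{equation}
At stage $n$, the numbers $\rho_n,\mu_n,\tau_n,\Lambda_n$ are the length scale, the stored amount, the time scale and the large diffusivity. Let $M_n=1/\rho_{h\lfloor n/h\rfloor}$.

\begin{lemma}\label{lem:scales}
If $L_0$ is large enough, then for all $n\ge0$,
\[
\rho_{n+1}\le\rho_n/L_0,\qquad\mu_n\ge\rho_n^{\eta-2},\qquad\mu_n\rho_n^{-2\eta}\rho_{n+1}^\eta\tau_n\ge1,\qquad\Lambda_n\le M_n^\gamma .
\]
\end{lemma}

The proof is in Appendix \ref{app:scales}. We take $L_0\ge40$ and enlarge it finitely many times below. Set $t_0=0$ and $t_{n+1}=t_n+4\tau_n$. Then $T_*=\lim t_n$ is finite, and $T_*-t_{n+1}\le\tau_n$.

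We turn to the geometry. Let $\xi_n$ be the first coordinate vector for even $n$ and the second for odd $n$. Put $q_n^\sigma=\sigma\rho_n\xi_n$, and define
\begin{gather*}
\varphi_n^{a,\sigma}(x)=|x-q_{n+1}^a|+\frac{|x-q_{n+1}^a|^2}{\rho_n}-4\sigma\,x\cdot\xi_n,\\
W_n^{a,\sigma}(\lambda)=\Big\{\varphi_n^{a,\sigma}<\frac{\lambda\rho_{n+1}}{48}\Big\}\quad(\lambda=1,2,3),\qquad O_n^a=B\Big(q_{n+1}^a,\frac{\rho_{n+1}}{16}\Big).
\end{gather*}
The species $X_n^{a,\sigma}$ will be stored near $q_n^\sigma$ and will bind in $O_n^a$. Dropping $n$ and $a$, and writing $\rho=\rho_n$, $\rho'=\rho_{n+1}$ and $q'=q_{n+1}^a$, we have:
\begin{enumerate}[(G1)]
\item $W^\sigma(\lambda)$ is a convex subset of $B(0,4\rho)$, and $\varphi^\sigma$ is $16$-Lipschitz on $B(0,5\rho)$.
\item $B(q',\rho'/768)\subset W^+(1)\cap W^-(1)$, and $W^+(3)\cap W^-(3)\subset O$.
\item $B(q_n^\sigma,\rho/4)\subset W^\sigma(1)\setminus O$, and $B(0,\rho'/10)\cap W^\sigma(3)=\emptyset$.
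\item $|W^\sigma(3)\setminus W^\sigma(1)|\le C\rho^\eta/L_0$.
\end{enumerate}
To check these, note that $q'\cdot\xi_n=0$. The function $\varphi^\sigma$ is convex and at least $|x-q'|(|x-q'|/\rho-3)$. Together with a direct bound on its gradient, this gives (G1). For (G2), use $\varphi^\sigma(q')=0$ and $\varphi^++\varphi^-\ge2|x-q'|$. For (G3), we have $\varphi^\sigma\le(1.3+1.69-3)\rho<0$ on the first ball and $\varphi^\sigma\ge\rho'/2$ on the second. Finally, $\varphi^\sigma(q_n^\sigma)\le-\rho$. By convexity, the homothety with center $q_n^\sigma$ and ratio $1-\rho'/\rho$ maps $W^\sigma(3)$ into $W^\sigma(1)$, which gives (G4).

Choose cutoffs with values in $[0,1]$ such that
\begin{align*}
&\psi_n^{a,\sigma}\in C_c^\infty(W_n^{a,\sigma}(2)),&&\psi_n^{a,\sigma}=1\ \text{ on }W_n^{a,\sigma}(1),\\
&\chi_n\in C_c^\infty((t_n,t_{n+1})),&&\chi_n=1\ \text{ on }[t_n+\tau_n/2,\,t_n+2\tau_n].
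\end{align*}
During stage $n$, that is, on $[t_n,t_{n+1}]$, we give $X_n^{a,\sigma}$ the diffusivity
\begin{equation}\label{control}
1+(\Lambda_n-1)\chi_n(t)\psi_n^{a,\sigma}(x).
\end{equation}
All other $X$ and $Y$ species have diffusivity $1$ during that stage. The species $Z$ always has diffusivity $9C_0$.

Initially, $X_0^{a,\sigma}$ equals $1$ plus a smooth nonnegative function of integral $1$ supported in $B(q_0^\sigma,\rho_0/8)$. The other $X$ and $Y$ species equal $1$, and $Z=M_0$. The coefficients are smooth and bounded up to each time $t_n$. Theorem \ref{thm:global}, in the case \eqref{ratio}, therefore gives a unique solution on $[0,T_*)$.

\subsection{Concentration estimates}

We first show that wherever a species diffuses rapidly, its partner stays bounded, except in the ball where they are meant to bind.

\begin{lemma}\label{lem:sep}
Let $H=3h+4$. For all $n,a,\sigma$,
\[
X_n^{a,\sigma}\le H\quad\text{on }\big(W_n^{a,-\sigma}(3)\setminus O_n^a\big)\times[0,t_{n+1}].
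\]
\end{lemma}

\begin{proof}
Let $x_0\in W_n^{a,-\sigma}(3)\setminus O_n^a$. We choose a $3h$-periodic sequence of signs $\varepsilon_j$ with $\varepsilon_{n+1}=a$, $\varepsilon_n=\sigma$ and
\begin{equation}\label{avoid}
x_0\notin W_j^{\varepsilon_{j+1},\varepsilon_j}(3)\qquad(0\le j\le n).
\end{equation}
For $j=n$, this holds by (G2). If $n\ge1$, then $O_{n-1}^\sigma\subset W_n^{a,\sigma}(1)$ by (G3), so $x_0\notin O_{n-1}^\sigma$. By (G2), some choice of $\varepsilon_{n-1}$ gives \eqref{avoid} for $j=n-1$. For $j\le n-2$ we have $|x_0|<4\rho_n\le\rho_{j+1}/10$, so \eqref{avoid} holds for any signs by (G3). At most three consecutive signs have been prescribed, and hence a periodic extension exists.

Consider
\[
U=\sum_{j=0}^{3h-1}\big(X_j^{\varepsilon_{j+1},\varepsilon_j}+Y_j^{\varepsilon_{j+1},\varepsilon_j}\big)\ \ge\ X_n^{a,\sigma}.
\]
By \eqref{sumreac}, its total reaction term is $-\sum_jF_j^{\varepsilon_{j+1}}\le0$. In particular, $\int_\Omega U\le C$. Let $B_j=B(x_0,\rho_{j+1}/768)$. By \eqref{avoid} and (G1), this ball does not meet $W_j^{\varepsilon_{j+1},\varepsilon_j}(2)$. All species in $U$ therefore have diffusivity $1$ on $B_j\times[t_j,t_{j+1}]$, and $\partial_tU-\Delta U\le0$ there.

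Take a standard cutoff $\zeta\in C_c^\infty(B_j)$ that equals $1$ on the concentric ball $\frac34B_j$. Then
\[
(\partial_t-\Delta)(\zeta U)\le U\Delta\zeta-2\dv(U\nabla\zeta).
\]
Apply Duhamel's formula in $\mathbb R^\eta$ and move the divergence onto the Gaussian kernel. The right-hand side is supported outside $\frac34B_j$, so the $L^1$ bound on $U$ gives
\[
\sup_{\frac12B_j\times[t_j,t_{j+1}]}U\le\sup_{B_j}U(\cdot,t_j)+C\rho_{j+1}^{-\eta}\exp(-c_*\rho_{j+1}^2/\tau_j),
\]
with an absolute constant $c_*\in(0,1)$. We fix $C_0=(\eta+1)/c_*$, so that the last term is $C\rho_{j+1}$.

We have $B_{j+1}\subset\frac12B_j$. Also, $U(\cdot,0)=3h+3$ on $B_0$ by (G3). Iteration gives $U(x_0,t)\le3h+3+C\sum_j\rho_{j+1}\le H$ for $t\le t_{n+1}$.
\end{proof}

Let $(\mathrm S_n)$ be the statement
\[
\int_{B(q_n^\sigma,\rho_n/8)}X_n^{a,\sigma}(x,t_n)\,dx\ge\mu_n\qquad\text{for all }a,\sigma .
\]
The next lemma says that a fixed fraction of this amount binds in the small ball.

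\begin{lemma}\label{lem:bind}
If $(\mathrm S_n)$ holds, then for both signs $a$,
\[
J:=\int_{t_n}^{t_n+2\tau_n}\!\!\int_{O_n^a}F_n^a\,dx\,dt\ge c\mu_n .
\]
\end{lemma}

\begin{proof}
We drop $n$ and $a$ as before and translate $t_n$ to $0$. Fix $\sigma$, let $v=X^\sigma$, and let $D$ be its diffusivity \eqref{control}. By Lemma \ref{lem:sep},
\begin{equation}\label{super}
\partial_tv-\dv(D\nabla v)\ge-2Hv-2F\,\mathbf 1_O\qquad\text{in }W^\sigma(3).
\end{equation}

On $B(q_n^\sigma,\rho/4)$, the last term vanishes and $D$ depends only on $t$. Since $\Lambda\tau\ge2\rho^2$, there is $t'\le\tau$ with $\int_0^{t'}D\,dt=\rho^2$ on this ball. By positivity and scaling, the Dirichlet heat kernel of the ball at time $\rho^2$ is at least $c\rho^{-\eta}$ between points of $B(q_n^\sigma,\rho/8)$. Comparison and $(\mathrm S_n)$ give
\[
v(\cdot,t')\ge m:=c_1\mu\rho^{-\eta}\qquad\text{on }B(q_n^\sigma,\rho/8).
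\]

Put $w=1-e^{-v/m}$. Then $0\le w\le1$ and $v\ge mw$. By \eqref{super},
\[
\partial_tw-\dv(D\nabla w)\ge D|\nabla w|^2-2H-\frac2mF\,\mathbf 1_O\qquad\text{in }W^\sigma(3).
\]
Let $\zeta$ be a smooth function of $\varphi^\sigma/\rho'$, with values in $[0,1]$, that equals $1$ on $W^\sigma(2)$ and is supported in $W^\sigma(3)$. By (G2), $|x-q'|\ge c\rho'$ wherever $\nabla\zeta\ne0$, so $|\Delta\zeta|\le C/\rho'^2$. At those points we also have $D=1$, so $\int\zeta\dv(D\nabla w)=\int w\Delta\zeta$. Since $\tau/\rho'^2\le1/L_0$, we obtain for $t'\le t\le2\tau$
\begin{equation}\label{energy}
\int\zeta w(t)\ge4c_2\rho^\eta+\int_{t'}^t\!\!\int\zeta D|\nabla w|^2-\frac{C\rho^\eta}{L_0}-\frac{2J}m ,
\end{equation}
where $4c_2\rho^\eta=\frac12|B(0,\rho/8)|$.

If $2J/m\ge c_2\rho^\eta$, the lemma is proved. Otherwise, \eqref{energy} and (G4) give, for large $L_0$,
\[
\int_{W^\sigma(1)}w(t)\ge c_2\rho^\eta\quad(\tau\le t\le2\tau),\qquad
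\Lambda\int_\tau^{2\tau}\!\!\int_{W^\sigma(1)}|\nabla w|^2\le C\rho^\eta .
\]
Thus the mean of $w(t)$ over $W^\sigma(1)$ is at least some $c_3>0$. On a convex set, the $L^2$ Poincar\'e inequality holds with constant $\operatorname{diam}/\pi$ \cite{Bebendorf}. By Chebyshev's inequality, the subset of $W^\sigma(1)\times(\tau,2\tau)$ on which $w<c_3/2$ has measure at most
\[
C\rho^{\eta+2}/\Lambda\le C\rho'^\eta\tau/L_0 .
\]
This holds for both signs $\sigma$. By (G2), both $X^+$ and $X^-$ are therefore at least $c_3m/2$ on at least half of $B(q',\rho'/768)\times(\tau,2\tau)$. Lemma \ref{lem:scales} now gives
\[
J\ge c\,\mu^2\rho^{-2\eta}\rho'^\eta\tau\ge c\mu.\qedhere
\]
\end{proof}

With these two lemmas, we can pass from one stage to the next.

\begin{proof}[Proof of Theorem \ref{thm:blow}]
\emph{The statements $(\mathrm S_n)$.} The initial values satisfy $(\mathrm S_0)$. Assume $(\mathrm S_n)$. Let $\omega$ be the first Dirichlet eigenfunction of $B'=B(q_{n+1}^a,\rho_{n+1}/8)$, normalized to have maximum $1$. Then $\omega\ge c$ on $O_n^a$.

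Let $v$ be $X_{n+1}^{a',a}$ or $Y_{n+1}^{a',a}$, and let $g$ be its gain. During stage $n$, the diffusivity of $v$ is $1$. Its loss on $B'$ is at most $2Hv$. This is clear for $Y$, and for $X$ it follows from (G3) and Lemma \ref{lem:sep} with index $n+1$. Hence
\[
\frac d{dt}\int_{B'}\omega v\ge\int_{B'}\omega g-\big(C\rho_{n+1}^{-2}+2H\big)\int_{B'}\omega v .
\]
For large $L_0$, it follows that
\begin{equation}\label{keep}
\int_{B'}\omega v(t)\ge\frac12\int_{t_n}^t\!\int_{B'}\omega g\qquad(t_n\le t\le t_{n+1}).
\end{equation}
If $h\nmid n+1$, the gain of $X_{n+1}^{a',a}$ is $F_n^a$. Lemma \ref{lem:bind} and \eqref{keep} give
\[
\int_{B'}X_{n+1}^{a',a}(t_{n+1})\ge c\mu_n\ge\mu_{n+1}.
\]
If $h\mid n+1$, the same argument gives
\begin{equation}\label{Y}
\int_{B'}\omega Y_{n+1}^{a',a}(t)\ge c\mu_n\qquad(t_n+2\tau_n\le t\le t_{n+1}).
\end{equation}
A second use of \eqref{keep} then yields $\int_{B'}X_{n+1}^{a',a}(t_{n+1})\ge c\mu_n\tau_n\ge\mu_{n+1}$. So $(\mathrm S_n)$ holds for all $n$.

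\emph{The growth of $Z$.} We claim that
\begin{equation}\label{Z}
Z\ge M_n\qquad\text{on }B(0,4\rho_n)\times[t_n,T_*).
\end{equation}
It suffices to treat indices that are multiples of $h$. For the index $0$, the claim follows from the minimum principle.

Let $h\mid n+1$, $|x|<4\rho_{n+1}$ and $t_{n+1}\le t<T_*$. The Neumann heat kernel of $\Omega$ dominates the Gaussian kernel, because the latter has nonpositive outer normal derivative on the boundary of a convex domain. In Duhamel's formula for $Z$, keep only the source $Y_{n+1}^{a',a}$ on $B'\times[t_n+2\tau_n,t_n+3\tau_n]$. The elapsed time lies in $[\tau_n,3\tau_n]$, and the distance to $x$ is at most $6\rho_{n+1}$. By \eqref{Y} and Lemma \ref{lem:scales},
\[
Z(x,t)\ge c\mu_n\tau_n\,(108\pi C_0\tau_n)^{-\eta/2}\exp\Big(-\frac{\rho_{n+1}^2}{C_0\tau_n}\Big)\ge\mu_{n+1}\rho_{n+1}^{1-\eta}\ge\frac1{\rho_{n+1}} .
\]
This proves \eqref{Z}. In particular, $Z(0,t)\to\infty$ as $t\to T_*$.

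\emph{Diffusivities that depend only on $u$.} We add $\eta+2$ species of category $1$ and diffusivity $1$, which record $x$ and $t$. The first two undergo a conversion $E_0\to E_0'$ with rate constant $1$ and start from $1$, so $E_0=e^{-t}$. The others do not react and are given by
\[
E_j=C+e^{-\lambda_1t}\phi(|x|)\frac{x_j}{|x|}>0,\qquad j=1,\dots,\eta .
\]
Here $\phi(|x|)x_j/|x|$ are the first nonconstant Neumann eigenfunctions of the ball, with eigenvalue $\lambda_1$. They satisfy $\phi(0)=0$ and $\phi'>0$ on $[0,1)$. The map $E=(E_0,\dots,E_\eta)$ is therefore injective on $\overline\Omega\times\mathbb R$, and it is a diffeomorphism from $\Omega\times\mathbb R$ onto an open set. So we can write
\[
\chi_n(t)\psi_n^{a,\sigma}(x)=G_n^{a,\sigma}(E(x,t)),\qquad G_n^{a,\sigma}\in C_c^\infty(\mathbb R^{\eta+1};[0,1]),
\]
with disjoint supports for different $n$.

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. We give $X_j^{a,\sigma}$ the diffusivity
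\[
d(u)=1+\sum_{n\ge0,\ n\equiv j\ (\mathrm{mod}\ 3h)}(\Lambda_n-1)\,G_n^{a,\sigma}(E)\,\vartheta(Z/M_n),
\]
and keep the other diffusivities constant. Since $M_n\to\infty$, the sum is locally finite, and $d$ is smooth on $\mathbb R^N$. At most one term is nonzero at any point, and there $d\le\Lambda_n\le M_n^\gamma\le(2|u|)^\gamma$.

By \eqref{Z} and (G1), $d(u)$ agrees with the prescribed diffusivity along the solution constructed above. That solution is therefore the maximal solution of the resulting system \eqref{main}, and $T_{\max}=T_*$.
\end{proof}

\section{Example: phosphorylation and f-actin networks}

Evaluating \eqref{cond} gives the largest dimension in which every network of depth $h$ has global classical solutions for all diffusivities \eqref{lower}:
\[
\begin{array}{c|cccccc}
h&1&2&3&4\text{--}5&6\text{--}9&\ge10\\\hline
\eta&15&9&7&6&5&4
\end{array}
\]
The two sides of \eqref{cond} are equal for $(\eta,h)=(16,1)$ and $(10,2)$. Theorem \ref{thm:blow} gives blow-up in both cases.

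A phosphorylation step $\mathbf E+\mathbf S\rightleftharpoons\mathbf{ES}\rightleftharpoons\mathbf E+p\mathbf S$ forms a complex that binds no further. Any network of such steps has depth one, whatever its size and its feedback loops. This covers the three-protein network of \cite{YT}. The single reaction of \cite{BR} also has depth one.

In the f-actin network of \cite{YT}, with Ephrin-A1 counted as a species, only two products of bindings bind again. They are the EphA2/Ephrin-A1 complex and assembled actin. This network has depth two, so Theorem \ref{thm:global} applies to it for all diffusivities \eqref{lower} when $\eta\le9$.

\section{Conclusion}

For diffusivities that are bounded only from below, condition \eqref{cond} is necessary and sufficient for global existence in all networks of a given depth. When it holds, a single bound serves all diffusivity laws with the same lower bound, which is useful if the law itself is to be identified. In dimension five and higher, subpolynomial growth of the ratios $d_i/d_j$ suffices for every topology, and no fixed positive power does.

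These sharpness statements concern classes of networks, and the examples \eqref{network} are irreversible. We have not decided whether a single reversible binding can blow up for $\eta\ge16$. Nor have we found the best exponent $\gamma_0$ for a given network.

\appendix
\section{Proof of the scalar estimates}\label{app:scalar}

For $m\ge1$, the Gagliardo--Nirenberg inequality gives
\begin{equation}\label{GN}
\iint_Q|w|^{2+2m/\eta}\le C\sup_t\|w(t)\|_m^{2m/\eta}\int_0^{T'}\|w\|_{H^1}^2\,dt .
\end{equation}

(I) By homogeneity, we may assume $R+\|g\|_{L^1(Q)}\le1$. Then $\sup_t\|v(t)\|_1\le C$. Let $P=1-1/(2\eta)$. Following the method of Boccardo and Gallou\"et \cite{BG}, we test the equation with the bounded function $1-(1+v)^{P-1}\in[0,1]$. This gives
\[
\iint_Q(1+v)^{P-2}|\nabla v|^2\le C.
\]
Inequality \eqref{GN} with $w=(1+v)^{P/2}$ and $m=2/P$ now bounds $v$ in $L^{P+2/\eta}(Q)$, and $P+2/\eta\ge1+1/\eta$.

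(II) Test with $(v+\epsilon)^{P-1}$ and let $\epsilon\to0$. Since $2(s+1)+2s(P-1)=\eta+2$, H\"older's inequality gives
\[
\sup_t\|v(t)\|_P^P+\iint_Q|\nabla v^{P/2}|^2+\iint_Qv^{P-1}\ell\le C\big(R^P+\|g\|_{[s+1]}\|v\|_{[s]}^{P-1}\big).
\]
By \eqref{GN} with $w=v^{P/2}$ and $m=2$, the left-hand side controls $\|v\|_{[s]}^P$. Young's inequality completes the proof.

(III) Let $q=2(\eta+2)/\eta$ and $A(\lambda)=|\{v>\lambda\}\cap Q|$. For $\lambda'>\lambda\ge R$, test with $(v-\lambda)_+$ and use \eqref{GN} with $m=2$. We obtain
\[
(\lambda'-\lambda)A(\lambda')^{1/q}\le\|(v-\lambda)_+\|_{L^q(Q)}\le C\|g\|_{[s]}A(\lambda)^{1-\frac1q-\frac{2s}{\eta+2}} .
\]
The last exponent exceeds $1/q$ because $s<1$. The usual level-set iteration \cite[Chapter II]{LSU} gives $A(R+C\|g\|_{[s]})=0$. \qed

\section{Proof of the estimates for the scales}\label{app:scales}

All implied constants depend only on $\eta$ and $h$. Put $y_n=z_n-\frac{\eta-4}2L_n$. We show by induction over the multiples $n$ of $h$ that
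\begin{equation}\label{inv}
L_n\ge L_0,\qquad\mu_n\le1,\qquad y_n\ge L_n^{1/4}.
\end{equation}
For $n=0$ this holds because $y_0=\eta L_0/2$.

Assume \eqref{inv}. As long as $\mu_j\le1$, we have $z_j\le(\eta-2)L_j$, and hence
\begin{equation}\label{upper}
L_{j+1}\le\kappa_0L_j-\log L_j .
\end{equation}
The definitions \eqref{scales} also give
\[
z_{j+1}=\kappa_0z_j-(\eta-2)\log L_j-\log L_{j+1}-\mathbf 1_{\{h\mid j+1\}}\big(2L_{j+1}+\log(C_0L_{j+1})\big).
\]
We have $z_n\ge L_n/2$. For large $L_0$, induction on $i=0,\dots,h-1$ therefore shows that
\begin{gather*}
L_n\le L_{n+i}\le\kappa_0^iL_n,\qquad z_{n+i}=\kappa_0^iz_n+O(\log L_n)\ge L_n/4,\\
L_{n+i+1}-L_{n+i}\ge cL_n,\qquad\mu_{n+i+1}\le1 .
\end{gather*}
Since $\kappa_0^h=b^2$, we arrive at $L_{n+h}\le b^2L_n$ and
\[
L_{n+h}=L_n+\frac{b^2-1}{\eta-2}\,z_n+O(\log L_n),\qquad z_{n+h}=b^2z_n-2L_{n+h}+O(\log L_n).
\]
The value $b=\eta/(\eta-4)$ satisfies $\frac{\eta(b^2-1)}{2(\eta-2)}=b^2-b$. Consequently,
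\[
y_{n+h}=b^2z_n-\frac\eta2L_{n+h}+O(\log L_n)=b\,y_n+O(\log L_n)\ge\sqrt b\,L_n^{1/4}\ge L_{n+h}^{1/4}.
\]
This closes the induction. It also shows that $L_{j+1}-L_j\ge\log L_0$ and $z_j\ge0$ for every $j$, which are the first two claims of Lemma \ref{lem:scales}.

For the third claim, note that $\kappa_0\le\kappa$ means $\frac{\kappa_0-1}{\eta-2}\le\frac1{\eta+2}$. Since $L_{j+1}\le2L_j$,
\begin{align*}
\log\big(\mu_j\rho_j^{-2\eta}\rho_{j+1}^\eta\tau_j\big)&=z_j-(\eta+2)(L_{j+1}-L_j)-\log(C_0L_{j+1})\\
&\ge(\eta+2)\log L_j-\log(2C_0L_j)\ge0 .
\end{align*}
Finally, \eqref{upper} and $L_j\le b^2\log M_j$ give
\[
\Lambda_j=C_0L_{j+1}^2\,e^{(\eta+2)(L_{j+1}-L_j)}\le e^{(\eta+2)(\kappa_0-1)L_j}\le M_j^\gamma ,
\]
which is the fourth claim. \qed

\begin{thebibliography}{99}

\bibitem{Amann} H. Amann, ``Nonhomogeneous linear and quasilinear elliptic and parabolic boundary value problems,'' in \emph{Function Spaces, Differential Operators and Nonlinear Analysis}, Teubner-Texte Math., vol.~133, 1993, pp.~9--126.

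\bibitem{Bebendorf} M. Bebendorf, ``A note on the Poincar\'e inequality for convex domains,'' \emph{Z. Anal. Anwendungen}, vol.~22, pp.~751--756, 2003.

\bibitem{BG} L. Boccardo and T. Gallou\"et, ``Non-linear elliptic and parabolic equations involving measure data,'' \emph{J. Funct. Anal.}, vol.~87, pp.~149--169, 1989.

\bibitem{BR} D. Bothe and G. Rolland, ``Global existence for a class of reaction-diffusion systems with mass action kinetics and concentration-dependent diffusivities,'' \emph{Acta Appl. Math.}, vol.~139, pp.~25--57, 2015. arXiv:1402.4846.

\bibitem{FMT} K. Fellner, J. Morgan, and B. Q. Tang, ``Global classical solutions to quadratic systems with mass control in arbitrary dimensions,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~37, pp.~281--307, 2020. arXiv:1808.01315.

\bibitem{FMTY} W. E. Fitzgibbon, J. Morgan, B. Q. Tang, and H.-M. Yin, ``Reaction-diffusion-advection systems with discontinuous diffusion and mass control,'' \emph{SIAM J. Math. Anal.}, vol.~53, pp.~6771--6803, 2021. arXiv:2103.16863.

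\bibitem{Kouachi} S. Kouachi, ``Existence of global solutions to reaction-diffusion systems via a Lyapunov functional,'' \emph{Electron. J. Differential Equations}, no.~68, 2001.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem{Morgan} J. Morgan, ``Global existence for semilinear parabolic systems,'' \emph{SIAM J. Math. Anal.}, vol.~20, pp.~1128--1144, 1989.

\bibitem{Pierre} M. Pierre, ``Global existence in reaction-diffusion systems with control of mass: a survey,'' \emph{Milan J. Math.}, vol.~78, pp.~417--455, 2010.

\bibitem{PS} M. Pierre and D. Schmitt, ``Blowup in reaction-diffusion systems with dissipation of mass,'' \emph{SIAM Rev.}, vol.~42, pp.~93--106, 2000.

\bibitem{YT} I. Yang and C. J. Tomlin, ``Identification of parameters and initial values for reaction-diffusion systems in protein networks (extended version),'' arXiv:1308.1930, 2013.

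\end{thebibliography}

\end{document}
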